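# CSR expansion of max-plus compound matrices using all roots of the characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rates in the CSR expansion of an $n$-by-$n$ max-plus matrix can be chosen among the roots of its characteristic polynomial, but in general only some roots occur. We show that the other finite roots govern the powers of the compound matrices, whose entries are the maximum weights of $k$ paths that never collide. The $k$th compound matrix has order $\binom nk$. Nevertheless, its powers split into periodic terms from the exponent $n^2$ on, for every $k$ and all values of the entries, and every growth rate is a sum of $k$ roots. This bound is asymptotically optimal for $k=o(n)$. From the exponent $4n^2$ on, we obtain a CSR expansion described by the $k$-element order ideals of one partially ordered set, whose elements are the finite roots counted with multiplicity. The proof diagonalizes a time-dependent lift of the matrix and bounds a transcendence degree.

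*Keywords*: max-plus algebra, CSR expansion, Nachtigall expansion, compound matrix, algebraic eigenvalue, disjoint paths

*2020MSC*: 15A80, 15A75, 05C70

## 1 Introduction

The max-plus semiring is the set $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with the operations
$$a\oplus b=\max(a,b),\qquad a\otimes b=a+b.$$
A matrix $A\in\mathbb R_{\max}^{n\times n}$ represents a weighted digraph, and the entries of $A^{\otimes t}$ are the maximum weights of paths of length $t$. These powers describe the evolution of discrete event systems [5].

The time needed for the powers to become periodic cannot be bounded in terms of $n$. Nachtigall [12] showed that after $O(n^2)$ steps they are nevertheless sums of periodic terms with different growth rates. Sergeev and Schneider [18] wrote these terms as products $C\otimes S^{\otimes t}\otimes R$, and Merlet, Nowak and Sergeev [10] lowered the threshold to $(n-1)^2+1$. Nishida [14] constructed an expansion whose growth rates are roots of the characteristic polynomial $\chi_A$, and derived a fast algorithm from it. That construction selects the roots attached to the so-called quasi-critical circuits and discards the rest. This raises a question: *are the discarded roots the growth rates of anything?*

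In this study, we answer the question by letting $k$ particles move on the digraph at once, with no two at the same node at the same time. Their transition matrix is the compound matrix $A^{\wedge k}$. For every $A\in\mathbb R_{\max}^{n\times n}$ with $n\ge2$ and every $1\le k\le n$, we prove that
$$(A^{\wedge k})^{\otimes t}=\bigoplus_O\lambda(O)^{\otimes t}\otimes W_O(t),\qquad t\ge n^2.$$
Here $O$ runs over the choices of $k$ finite roots of $\chi_A$, counted with multiplicity, $\lambda(O)$ is their sum, and $W_O(t)$ is periodic in $t$ (Theorem 4.6). For $k<n$, the threshold cannot be lowered below $(n-k)^2+1$.

We also define a partial order on the roots. For $t\ge4n^2$, only its order ideals are needed, and the expansion can be put in CSR form (Theorem 4.8). The minimal elements of the order come from the quasi-critical circuits, up to the breaking of ties. Thus the selection rule of [14] is the case $k=1$.

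Max-plus compound matrices were studied in [3, 4]. In particular, Akian, Gaubert and Marchesini [3] bounded the largest eigenvalue of $A^{\wedge k}$ by the sum of the $k$ largest roots. Applying the general expansions above directly to $A^{\wedge k}$ gives a threshold of order $\binom nk^2$, which can be exponential in $n$. Related work includes that of Murota [11] on powers of bimatroids, which concerns the unweighted setting. Repeated optimal flows were obtained by Orlin [15] for an infinite time horizon, and by Schlöter and Weismantel [16] for a sufficiently long one. We are not aware of an earlier quadratic threshold for weighted compound matrices, or of a description of their growth rates by ideals.

Our proof borrows several ideas. Lifting a matrix to series in order to interpret its algebraic eigenvalues is due to Akian, Bapat and Gaubert [2]. Our diagonalization is modeled on the Dieudonné–Manin decomposition of difference modules [7]. The dimension count is a form of Abhyankar's inequality [1], and the superposition of two matchings is the argument used by Kuo [8]. The partial order resembles the rotation poset of stable matchings [6].

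Section 2 translates path systems and roots into perfect matchings. Section 3 defines the partial order. Section 4 proves the two expansions and gives an example, and Section 5 contains concluding remarks.

## 2 Preliminaries on max-plus algebra

Throughout, $n\ge2$, $N=\{1,\dots,n\}$ and $q=n^2$. The digraph $\mathcal G(A)$ of $A=(a_{ij})$ has an arc $(i,j)$ of weight $a_{ij}$ whenever $a_{ij}\ne\varepsilon$. Paths may repeat nodes. The max-plus determinant is $\det A=\bigoplus_\rho\bigotimes_i a_{i\rho(i)}$, where $\rho$ runs over all permutations. Determinants of matrices over rings have their usual meaning.

### 2.1 Compound matrices and graphs

The rows and columns of $A^{\wedge k}$ are indexed by the $k$-element subsets of $N$, and $[A^{\wedge k}]_{IJ}=\det A[I,J]$.

A *system* of length $t$ from $I$ to $J$ consists of $k$ paths of length $t$ that start in $I$, end in $J$, and occupy distinct nodes at each time. Its weight is the sum of the weights of its paths. Then $[(A^{\wedge k})^{\otimes t}]_{IJ}$ is the maximum weight of such a system.

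Let $\mathcal B$ be the bipartite multigraph with *rows* $i\in N$, *columns* $j'$ for $j\in N$, and two kinds of edges:

- an *arc edge* $(i,j')$ of weight $a_{ij}$ and delay $1$ for every arc $(i,j)$;
- a *vacancy edge* $(i,i')$ of weight $0$ and delay $0$ for every node $i$.

We write $w$ for weight and $\delta$ for delay, and extend both additively.

The time expansion $\tilde{\mathcal B}$ has the vertices $(i,\tau)$ and $(j',\tau)$ for $\tau\in\mathbb Z$. Each edge $e=(i,j')$ has a *copy at time* $\tau$, which joins $(i,\tau-\delta(e))$ to $(j',\tau)$. We write $v+s$ and $e+s$ for translation by $s$ time steps.

Let $V(I,J,t)$ consist of the rows $(i,0)$ with $i\in I$, all vertices at times $1,\dots,t-1$, and the columns $(j',t)$ with $j\in J$. Adding the vacancy edges of the unoccupied nodes identifies the systems from $I$ to $J$ with the perfect matchings of $V(I,J,t)$.

### 2.2 Roots of the characteristic polynomial

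A perfect matching $\mathfrak C$ of $\mathcal B$ is the same as a multi-circuit of $\mathcal G(A)$, that is, a union of disjoint elementary circuits. Its delay is the total length of these circuits. Hence
$$\chi_A(\lambda)=\det(A\oplus\lambda\otimes I_n)=n\lambda+\max_{\mathfrak C}\bigl(w(\mathfrak C)-\lambda\,\delta(\mathfrak C)\bigr).$$
A matching that attains the maximum is called *$\lambda$-maximal*. The finite roots of $\chi_A$ are its breakpoints, and the multiplicity of a root is the change of slope there.

We call $A$ *generic* if all its entries are finite and linearly independent over $\mathbb Q$.

**Lemma 2.1.** If $A$ is generic, there are at most two $\lambda$-maximal matchings for each $\lambda$. If there are two, they have different delays and differ by a single cycle.

*Proof.* Let $x$ be the difference of the indicator vectors of two distinct $\lambda$-maximal matchings. Then $w(x)=\lambda\delta(x)$. The entries of $x$ sum to zero at every vertex, so $x$ is determined by its values on the arc edges. Genericity gives $w(x)\ne0$, and hence $\delta(x)\ne0$.

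If $x'$ is another such difference, then $\delta(x')x-\delta(x)x'$ has weight zero and therefore vanishes. Three distinct $0/1$ vectors are never collinear, so there are at most two $\lambda$-maximal matchings. If they differed by several cycles, switching only one cycle would give a third. ∎

For generic $A$ with roots $\lambda_1>\dots>\lambda_p$, we thus obtain matchings $\mathfrak C_0,\dots,\mathfrak C_p$ such that $\mathfrak C_{j-1}$ and $\mathfrak C_j$ are the $\lambda_j$-maximal ones. The matching $\mathfrak C_0$ consists of the vacancy edges. This is the maximal multi-circuit sequence of [14].

Let $\mathcal Z_j$ be the cycle $\mathfrak C_{j-1}\triangle\mathfrak C_j$. The multiplicity of $\lambda_j$ is $d_j=\delta(\mathfrak C_j)-\delta(\mathfrak C_{j-1})$, and
$$w(\mathfrak C_j)-w(\mathfrak C_{j-1})=d_j\lambda_j,\qquad d_1+\dots+d_p=n. \tag{2.1}$$

For an arbitrary $A$, we break ties as follows. Replace each $\varepsilon$ by $-1/\eta$, and then add $\eta^{(i-1)n+j}$ to every entry $(i,j)$. We take $\eta>0$ transcendental over the field generated by the finite entries of $A$. The resulting matrix $A^\eta$ is generic.

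The sequence of matchings of $A^\eta$ is determined by the signs of finitely many Laurent polynomials in $\eta$, so it is the same for all small $\eta$. As $\eta\to0$, each root tends to a real number or to $-\infty$. We define the matchings, cycles and numbers $d_j$ *of $A$* to be those belonging to the roots with finite limits, and we denote these limits by $\lambda_1\ge\dots\ge\lambda_p$. These matchings have bounded weights, so they use only arcs of $\mathcal G(A)$. Since $\chi_{A^\eta}\to\chi_A$ pointwise, listing each $\lambda_j$ exactly $d_j$ times gives the finite roots of $\chi_A$ with multiplicity.

## 3 CSR decomposition and periodic systems

A *Nachtigall expansion* of a sequence of matrices is a finite sum $\bigoplus_s\mu_s^{\otimes t}\otimes W_s(t)$ with real growth rates $\mu_s$ and periodic sequences $W_s(t)$. As in [14], we call it a *CSR expansion* if $W_s(t)=C_s\otimes S_s^{\otimes t}\otimes R_s$, where each $S_s$ is a max-plus permutation matrix. We now construct the periodic systems behind these terms.

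The copies of the edges of $\mathcal Z_j$ form $d_j$ disjoint two-way infinite paths in $\tilde{\mathcal B}$, which translation permutes cyclically. We call these paths *sheets*. For a sheet $\alpha$ of $\mathcal Z_j$, put $\lambda(\alpha)=\lambda_j$ and $d(\alpha)=d_j$. There is one sheet for each finite root, counted with multiplicity.

We also regard $\alpha$ as a vector on the edges of $\tilde{\mathcal B}$. It equals $1$ on its edges that come from $\mathfrak C_j$, equals $-1$ on its edges that come from $\mathfrak C_{j-1}$, and equals $0$ elsewhere. Direct the positive edges from row to column and the negative edges from column to row. Then $\alpha$ runs from time $-\infty$ to time $+\infty$, so at every time
$$\text{the values of $\alpha$ on the arc edges sum to }1. \tag{3.1}$$

For a set $O$ of sheets, put $x_O=\sum_{\alpha\in O}\alpha$ and $\lambda(O)=\sum_{\alpha\in O}\lambda(\alpha)$. The vector $x_O$ is periodic. By (2.1), its mean weight per time step is $\lambda(O)$.

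**Definition 3.1.** Let $\beta$ be a sheet of $\mathcal Z_i$ and $\alpha$ a sheet of $\mathcal Z_j$. Write $\beta\prec\alpha$ if $i<j$ and the two sheets share a vertex, and take the transitive closure of this relation. A set $O$ of sheets is an *ideal* if $\beta\prec\alpha\in O$ implies $\beta\in O$.

The sheets through a vertex $v$ form a chain. Two consecutive members of this chain, belonging to $\mathcal Z_i$ and $\mathcal Z_j$, share the edge at $v$ that comes from $\mathfrak C_i,\dots,\mathfrak C_{j-1}$. Hence the order is already generated by the pairs of sheets that share an edge.

**Lemma 3.2.** If $O$ is an ideal, then the arc part of $x_O$ is a two-way infinite system of $|O|$ paths.

*Proof.* Add to $x_O$ the indicator vector of all vacancy edges. At each vertex, $O$ contains an initial segment of the chain of sheets through that vertex. The sum there telescopes to a single edge. We therefore obtain a perfect matching of $\tilde{\mathcal B}$. By (3.1), it has $|O|$ arc edges at each time. ∎

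**Remark 3.3.** A sheet of $\mathcal Z_j$ is minimal exactly when $\mathcal Z_j$ meets no earlier cycle. This means that $\mathfrak C_j$ arises from $\mathfrak C_{j-1}$ by adding a circuit disjoint from all earlier multi-circuits. These are the quasi-critical circuits that the partition algorithm of [14] selects from this sequence.

The next lemma lets us return from $A^\eta$ to $A$. We call $(i,j)$ *forbidden* if $a_{ij}=\varepsilon$.

**Lemma 3.4.** Let $O$ be a set of sheets of $A^\eta$. If $x_O$ vanishes on all forbidden arcs at $n$ consecutive times, then $O$ consists of sheets of $A$.

*Proof.* Let $\sigma$ be the time shift. The vector $x_O$ is annihilated by $\prod_j(\sigma^{d_j}-1)$, taken over all cycles of $A^\eta$. This polynomial has degree $n$ and a nonzero constant term. Hence $x_O$ vanishes on the forbidden arcs at all times, and its mean weight $\lambda(O)$ stays bounded as $\eta\to0$. All roots are bounded above, so none of the roots in $O$ tends to $-\infty$. ∎

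## 4 Our expansion

The proof has three steps, which occupy the next three subsections.

1. We replace $A$ by a product of matrices of independent variables and diagonalize this product exactly, with one solution for each sheet.
2. The diagonalizing matrix has only $n^2$ entries. We deduce that expressions formed from it at times more than $n^2$ apart cannot cancel each other's leading terms.
3. We apply this to minors, and then to bordered minors, to obtain the two expansions.

In Sections 4.1 and 4.2, $A$ is generic. In particular, it has exactly $n$ sheets.

### 4.1 Diagonalization over a ring of series

Let $\hat\Gamma$ be the group of integer arrays $\gamma=(\gamma_{ij}(\tau))$, with $i,j\in N$ and $\tau\in\mathbb Z$, that vanish for all large $\tau$. We regard them as vectors on the arc edges of $\tilde{\mathcal B}$. Put $(\sigma\gamma)(\tau)=\gamma(\tau-1)$. By considering the last nonzero value of each sequence $\gamma_{ij}$, we see that
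$$\varphi(\sigma)\gamma_{ij}=0\ \text{ for a nonzero polynomial }\varphi\quad\Longrightarrow\quad\gamma_{ij}=0. \tag{4.1}$$

Let $\Gamma\subset\hat\Gamma$ consist of the arrays with finite support. Each $\gamma\in\Gamma$ has a weight $w(\gamma)$. Order the coordinates first by time and then lexicographically by $(i,j)$. Declare $\gamma>0$ if $w(\gamma)>0$, or if $w(\gamma)=0$ and the first nonzero coordinate of $\gamma$ is positive. This is a total order, invariant under addition and under $\sigma$. By taking differences, it also orders each coset $y\in\hat\Gamma/\Gamma$.

Let $K_y$ be the space of formal series $\sum_{\gamma\in y}b_\gamma z^\gamma$, with $b_\gamma\in\mathbb Q$, whose support contains no infinite increasing sequence. By the Hahn–Neumann theorem [13], $K_0$ is a field, and $K_y=z^\gamma K_0$ for $\gamma\in y$. Since $\hat\Gamma/\Gamma$ is torsion-free, $K=\bigoplus_yK_y$ is an integral domain. The shift $\sigma$ acts on $K$ termwise as an automorphism.

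Elements of $K_y$ are called *homogeneous of degree $y$*. We also say that the exponents $\gamma\in y$ have degree $y$. A nonzero homogeneous element $f$ is invertible and has a largest exponent $\operatorname{in}f$, its *leading exponent*. We have
$$\operatorname{in}(fg)=\operatorname{in}f+\operatorname{in}g,\qquad\operatorname{in}(\sigma f)=\sigma\operatorname{in}f.$$
We put $\operatorname{in}0=-\infty$. For $f\in K_0$ and $b\in\mathbb Q$, we write $f\equiv b$ if $\operatorname{in}(f-b)<0$.

**Lemma 4.1.** Let $\theta$ be an order-preserving bijection of a coset $y$. Let $\Theta$ act termwise on $K_y$ by $z^\gamma\mapsto\pm z^{\theta\gamma}$, with a fixed sign. Suppose that the support of $g\in K_y$ contains no fixed point of $\theta$. Then $f-\Theta f=g$ has a solution $f\in K_y$ supported on the $\theta$-orbits of the support of $g$.

*Proof.* Write $g=g_-+g_+$, where $\theta\gamma<\gamma$ on the support of $g_-$ and $\theta\gamma>\gamma$ on the support of $g_+$. Put
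$$f=\sum_{s\ge0}\Theta^sg_--\sum_{s\ge1}\Theta^{-s}g_+.$$
Consider an infinite sequence of distinct pairs $(\gamma,s)$ from the first sum. It has a subsequence along which $\gamma$ is nonincreasing and $s$ is nondecreasing. Along this subsequence, $\theta^s\gamma$ strictly decreases. Hence each exponent occurs only finitely often, and the support has no infinite increasing sequence. The same argument with $\theta^{-1}$ applies to the second sum. The equation follows by telescoping. ∎

Let $z_{ij}(\tau)$ be the monomial of the arc edge $(i,j')$ at time $\tau$, and put $X(\tau)=(z_{ij}(\tau))_{i,j}$. For an edge $e$ of $\tilde{\mathcal B}$, let $\kappa(e)$ be its monomial if $e$ is an arc edge, and $-1$ if $e$ is a vacancy edge.

For a vertex $v$ on a sheet $\alpha$, let $h_\alpha(v)\in\hat\Gamma$ be the restriction of the vector $\alpha$ to the arc edges that precede $v$ on the sheet. Its degree $y_\alpha$ does not depend on $v$. Sheets are periodic and are determined by their arc parts, so distinct sheets have distinct degrees. If $\gamma$ has degree $y_\alpha$ and $d(\alpha)$ divides $s$, then (2.1) gives
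$$w(\sigma^s\gamma-\gamma)=s\lambda(\alpha). \tag{4.2}$$

**Proposition 4.2.** For every sheet $\alpha$, row $r$ and column $c$ of $\tilde{\mathcal B}$, there are series $u_\alpha(r)\in K_{y_\alpha}$ and $u^*_\alpha(c)\in K_{-y_\alpha}$ with the following properties.

(a) The matrices $U(\tau)=(u_\alpha(i,\tau))_{\alpha,i}$ and $U^*(\tau)=(u^*_\alpha(j',\tau))_{j,\alpha}$ satisfy $U(\tau)=U(\tau-1)X(\tau)$ and $U^*(\tau)=U(\tau)^{-1}$.

(b) We have $\sigma u_\alpha(r)=\pm u_{\alpha+1}(r+1)$ and $\sigma u^*_\alpha(c)=\pm u^*_{\alpha+1}(c+1)$, with signs depending only on $\alpha$.

(c) For every edge $e=(r,c)$, we have $\kappa(e)u_\alpha(r)u^*_\alpha(c)\equiv\alpha(e)$.

*Proof.* Fix a sheet $\alpha$ of $\mathcal Z_j$, and put $d=d_j$ and $y=y_\alpha$.

*A norm.* Apply strict complementary slackness [17] to the assignment problem with weights $w-\lambda_j\delta$, and add $\lambda_j\tau$ to the resulting potential at time $\tau$. This gives a function $\pi$ on the vertices of $\tilde{\mathcal B}$ such that
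$$\pi(v+1)=\pi(v)+\lambda_j,\qquad\pi(c)-\pi(r)\ge w(e)\quad\text{for every edge }e=(r,c).$$
Equality holds exactly on the copies of the edges of $\mathfrak C_{j-1}\cup\mathfrak C_j$, which we call *tight*. The components of the tight graph are single edges and the sheets of $\mathcal Z_j$.

Extend $w$ additively to the coset $y$ by setting $w(h_\alpha(v))=\pi(v)$ for $v$ on $\alpha$. This is consistent because $\alpha$ is tight. Put $|f|=\exp w(\operatorname{in}f)$ for $f\in K_y$. This norm is ultrametric, and every series whose terms tend to zero converges in $K_y$.

For a family $u$ on the rows, define
$$(Lu)(c)=\sum_{e=(r,c)}\kappa(e)u(r).$$
The recurrence in (a) is the equation $Lu_\alpha=0$. Write $L=L_0+L_1$, where $L_0$ involves the tight edges and $L_1$ the others.

Put $u^0(r)=\pm z^{h_\alpha(r)}$ on $\alpha$ and $u^0(r)=0$ elsewhere. The signs can be chosen successively along $\alpha$ so that $L_0u^0=0$. Then $u^0(r+d)=\varsigma\sigma^du^0(r)$ for one sign $\varsigma$. We call any $K_y$-valued family on the rows or on the columns *equivariant* if it satisfies this relation. For such a family, put
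$$\|u\|=\max_v|u(v)|\exp(-\pi(v)).$$
The expression is $d$-periodic, so the maximum exists. We have $\|u^0\|=1$ and $\|L_1u\|\le\rho\|u\|$ for a constant $\rho<1$.

*Solving $L_0u=g$.* We claim that for every equivariant $g$ with $\|g\|<1$ there is an equivariant solution with $\|u\|\le\|g\|$. On a component consisting of a single edge, we divide by $\kappa(e)$.

On a sheet $\beta$ of $\mathcal Z_j$, choose a row $r$ and put $f=u(r)$ and $\mu=h_\beta(r+d)-h_\beta(r)$. The equations between $r$ and $r+d$ determine the intermediate values and give $u(r+d)=\pm z^\mu f+g'$, where $g'$ depends only on $g$. Since all edges involved are tight, the equivariance condition takes the form
$$f\mp z^{-\mu}\sigma^df=g'',\qquad|g''|\le\|g\|\exp\pi(r).$$
The map $\theta\gamma=\sigma^d\gamma-\mu$ preserves both the order and the weight on $y$. By (4.1), its only possible fixed point is $h_\beta(r)$. This lies in $y$ only if $\beta=\alpha$. In that case it has weight $\pi(r)$, so it is not in the support of $g''$. Lemma 4.1 gives a solution with $|f|\le|g''|$. The intermediate values satisfy the required bound by tightness, and we extend them by equivariance. This proves the claim.

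*Construction.* Choose $u^{m+1}$ successively with $L_0u^{m+1}=-L_1u^m$ and $\|u^{m+1}\|\le\rho^{m+1}$. Then $u_\alpha=\sum_mu^m$ satisfies $Lu_\alpha=0$ and $\|u_\alpha-u^0\|<1$.

Now interchange rows and columns, and start from $u^{*0}(c)=\pm z^{-h_\alpha(c)}$ with the norm $\max_c|u^*(c)|\exp\pi(c)$. The same construction gives $u^*_\alpha$ with $\sum_{e=(r,c)}\kappa(e)u^*_\alpha(c)=0$ at every row $r$.

Along $\alpha$, the products $\kappa(e)u^0(r)u^{*0}(c)$ alternate between $1$ and $-1$. We choose the overall sign of $u^{*0}$ so that they equal $\alpha(e)$. Every other contribution to $\kappa(e)u_\alpha(r)u^*_\alpha(c)$ has negative weight. This proves (c) for $\alpha$.

We define the series for $\alpha+1,\dots,\alpha+d-1$ by translation, and we repeat the construction for every $j$. Then (b) and (c) hold for all sheets.

*Invertibility.* We have $U(\tau)=U(\tau-1)X(\tau)$ and $U^*(\tau-1)=X(\tau)U^*(\tau)$. Hence $E=U(\tau)U^*(\tau)$ does not depend on $\tau$. Put $P=2\operatorname{lcm}(d_1,\dots,d_p)$. By (b),
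$$\sigma^PU(\tau)=U(\tau+P),\qquad\sigma^PU^*(\tau)=U^*(\tau+P). \tag{4.3}$$
Thus $\sigma^PE=E$. By (4.1), a nonzero homogeneous element fixed by $\sigma^P$ has leading exponent $0$.

For $\alpha\ne\beta$, the entry $E_{\alpha\beta}$ has degree $y_\alpha-y_\beta\ne0$, so it vanishes. Writing $E=U(\tau-1)X(\tau)U^*(\tau)$, we get $E_{\alpha\alpha}\equiv1$ from (c) and (3.1). The element $E_{\alpha\alpha}-1$ is fixed by $\sigma^P$, so it also vanishes. ∎

### 4.2 Independence of distant times

Let $\mathcal A_\tau\subset K$ be the $\mathbb Q$-algebra generated by the entries of $U(\tau-1)$, $U(\tau)$ and their inverses. It contains $\kappa(e)$, $u_\alpha(r)$ and $u^*_\alpha(c)$ for every edge $e=(r,c)$ at time $\tau$. Let $\Lambda_\tau$ be the group generated by the leading exponents of its nonzero homogeneous elements. By Proposition 4.2(b), $\sigma\mathcal A_\tau=\mathcal A_{\tau+1}$ and $\sigma\Lambda_\tau=\Lambda_{\tau+1}$.

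**Lemma 4.3.** Nonzero homogeneous elements with linearly independent leading exponents are algebraically independent over $\mathbb Q$.

*Proof.* Distinct monomials in these elements have distinct leading exponents. Hence, in each homogeneous part of a polynomial expression, the largest leading term cannot cancel. ∎

The following proposition is the source of the bound $q=n^2$.

**Proposition 4.4.** Let $\tau_1<\dots<\tau_m$ be times with $\tau_{l+1}-\tau_l>q$, and let $\gamma_l\in\Lambda_{\tau_l}$. If $\gamma_1+\dots+\gamma_m$ vanishes on all copies of an arc, then so does every $\gamma_l$. In particular, the sum $\Lambda_{\tau_1}+\dots+\Lambda_{\tau_m}$ is direct.

*Proof.* Let $\gamma\in\Lambda_0$. Then $\gamma=\operatorname{in}f$, where $f$ is a quotient of nonzero homogeneous elements of $\mathcal A_0$. By Proposition 4.2(a), the $q+1$ elements $f,\sigma f,\dots,\sigma^qf$ lie in the field generated by the $q$ entries of $U(-1)$ and the variables $z_{ij}(\tau)$ with $0\le\tau\le q$. Together with these variables, they are therefore algebraically dependent. By Lemma 4.3, there is a nonzero polynomial $\varphi$ of degree at most $q$ such that
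$$\varphi(\sigma)\gamma\ \text{ is supported on the times }0,\dots,q. \tag{4.4}$$

We next show that one polynomial works for all $\gamma\in\Lambda_0$. The degree of $\gamma$ is an integer combination of the $y_\alpha$, so $D(\sigma)=\prod_j(\sigma^{d_j}-1)$ maps $\gamma$ into $\Gamma$. The rational polynomials that map $\gamma$ to an array with finite support are therefore the multiples of some monic divisor $\psi$ of $D$. Write $\varphi=\varphi_1\psi$, and let $s$ be the lowest exponent in $\varphi_1$. Comparing the first and last nonzero times shows that $\sigma^s\psi(\sigma)$ also satisfies (4.4).

There are only finitely many pairs $(s,\psi)$. A vector space over $\mathbb Q$ is not a finite union of proper subspaces. Hence a single nonzero $\varphi$ satisfies (4.4) on all of $\Lambda_0\otimes\mathbb Q$.

For this $\varphi$, the arrays $\varphi(\sigma)\gamma_l$ are supported on the disjoint time intervals $[\tau_l,\tau_l+q]$. If their sum vanishes on all copies of an arc, then each of them does. Now apply (4.1). ∎

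For times as in Proposition 4.4, consider products $f_1\cdots f_m$ of degree zero, with $f_l\in\mathcal A_{\tau_l}$ homogeneous. The *type* of such a product is the list of the degrees of its factors. Likewise, the type of an exponent $\gamma_1+\dots+\gamma_m$ with $\gamma_l\in\Lambda_{\tau_l}$ is the list of the degrees of the $\gamma_l$. It is well defined by Proposition 4.4.

**Lemma 4.5.** By $\mathbb Q$-linear changes of the factors, a finite sum of such products can be rewritten as a $\mathbb Q$-linear combination of products of the same types with pairwise distinct leading exponents. Consequently, if the sum is nonzero, its leading exponent has the type of one of its summands.

*Proof.* For each position $l$ and each degree, the factors that occur span a finite-dimensional $\mathbb Q$-space. Gaussian elimination gives a basis of this space with distinct leading exponents. Expand all products in these bases. By Proposition 4.4, distinct products of basis elements have distinct leading exponents. ∎

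### 4.3 Deriving the expansions

Let $A$ be generic, and fix $k$-element sets $I$ and $J$. Let $\Phi$ consist of the rows $I$ of $U^*(0)$, and let $\Psi$ consist of the columns $J$ of $U(t)$. By Proposition 4.2(a),
$$F:=\det\bigl((X(1)\cdots X(t))[I,J]\bigr)=\det(\Phi\Psi).$$
The entries of $\Phi$ lie in $\mathcal A_0$, and those of $\Psi$ lie in $\mathcal A_{t+1}$.

Lindström's lemma [9] states that, in an acyclic digraph, a determinant of path generating functions is the signed generating function of the families of vertex-disjoint paths from the sources to the sinks. Thus $F=\sum\pm z^x$, summed over the systems $x$ from $I$ to $J$. Distinct systems give distinct monomials. Hence $\operatorname{in}F$ is a system of maximum weight.

**Theorem 4.6 (Nachtigall expansion).** Let $A\in\mathbb R_{\max}^{n\times n}$ be arbitrary, with $n\ge2$, and let $1\le k\le n$. There are periodic sequences of matrices $W_O(t)$ such that
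$$(A^{\wedge k})^{\otimes t}=\bigoplus_{|O|=k}\lambda(O)^{\otimes t}\otimes W_O(t)\qquad\text{for all }t\ge n^2.$$
Here $O$ runs over the $k$-element sets of sheets of $A$, and an empty sum is the matrix with all entries $\varepsilon$.

*Proof.* First let $A$ be generic. Since $t+1>q$, Lemma 4.5 applies to the times $0$ and $t+1$. In the Cauchy–Binet formula
$$F=\sum_{|O|=k}\det\Phi[I,O]\,\det\Psi[O,J],$$
the term of $O$ has type $(-y_O,y_O)$, where $y_O=\sum_{\alpha\in O}y_\alpha$. Let $F_O(t)$ be the sum of all terms of this type, and put $g_O(t)=w(\operatorname{in}F_O(t))\in\mathbb R_{\max}$. Nonzero sums of different types have different leading exponents. Therefore
$$[(A^{\wedge k})^{\otimes t}]_{IJ}=\max_Og_O(t). \tag{4.5}$$

Rewrite $F_O(t)$ as in Lemma 4.5. By (4.3), we obtain $F_O(t+P)$ by applying $\sigma^P$ to all second factors. The resulting products again have distinct leading exponents. By (4.2), each of their weights increases by $P\lambda(O)$. Hence
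$$g_O(t+P)=g_O(t)+P\lambda(O), \tag{4.6}$$
and we may put $[W_O(t)]_{IJ}=g_O(t)-t\lambda(O)$.

For an arbitrary $A$, apply this to $A^\eta$. The period $P$ does not depend on small $\eta$. The finitely many values $g_O(t)$ with $q\le t<q+P$ are bounded above, so they converge in $\mathbb R_{\max}$ along some sequence $\eta\to0$. If $O$ consists of sheets of $A$, then (4.6) gives convergence for all $t\ge q$, and it holds in the limit. By (4.5), these limits are at most $[(A^{\wedge k})^{\otimes t}]_{IJ}$.

It remains to prove equality for some such $O$ when this entry is finite. For small $\eta$, the system $\operatorname{in}F$ uses no forbidden arc. Write $\operatorname{in}F=\operatorname{in}F_O(t)=\gamma+\gamma'$, where $\gamma\in\Lambda_0$ and $\gamma'\in\Lambda_{t+1}$ has degree $y_O$. By Proposition 4.4, $\gamma'$ vanishes on the forbidden arcs. It agrees with $x_O$ at all sufficiently early times. By Lemma 3.4, $O$ consists of sheets of $A$. Thus the maximum in (4.5) is attained at such a set for every small $\eta$, and we pass to the limit. ∎

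We now show that only ideals are needed.

**Proposition 4.7.** Let $A$ be generic, let $t\ge4q$, and put $x=\operatorname{in}F$. There is a $k$-element ideal $O$ such that $x$ and $x_O$ agree on all arc edges at the times $q+1,\dots,t-q$.

*Proof.* Put $\Pi=\Psi(\Phi\Psi)^{-1}\Phi$. This matrix is indexed by the sheets and has trace $k$. Its entry $\Pi_{\alpha\beta}$ has degree $y_\alpha-y_\beta$. Both $F$ and the entries of $F\Pi=\Psi\operatorname{adj}(\Phi\Psi)\Phi$ are sums of products of homogeneous elements of $\mathcal A_0$ and $\mathcal A_{t+1}$.

Regard $u(r)=(u_\alpha(r))_\alpha$ as a column vector and $u^*(c)$ as a row vector. If $c$ is not later than $r$, then $u^*(c)u(r)$ is the generating function of the paths from the node and time of $c$ to those of $r$.

*Step 1.* Suppose that $\beta=\alpha$, or that $\beta\prec\alpha$ and the two sheets share an edge. We claim that
$$\Pi_{\alpha\alpha}(1-\Pi_{\beta\beta})\equiv0. \tag{4.7}$$

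Put $\ell=\operatorname{lcm}(d(\alpha),d(\beta))$. By (2.1), $\ell\le\max(n,n^2/4)\le q/2$. Choose a common edge $e=(r,c)$ of the two sheets at a time $\tau$ with $q<\tau\le q+\ell$. Choose also a multiple $s$ of $\ell$ with $q<s\le q+\ell$. Then the times $0,\tau,\tau+s,t+1$ are more than $q$ apart. Define
$$G_1=\det\begin{pmatrix}\Phi\Psi&\Phi u(r+s)\\u^*(c)\Psi&u^*(c)u(r+s)\end{pmatrix}=F\,u^*(c)(1-\Pi)u(r+s),$$
$$G_2=\det\begin{pmatrix}\Phi\Psi&\Phi u(r)\\u^*(c+s)\Psi&0\end{pmatrix}=-F\,u^*(c+s)\,\Pi\,u(r).$$

By Lindström's lemma, the monomials of $G_1$ are perfect matchings of $V(I,J,t)\setminus\{c,r+s\}$. Those of $G_2$ are perfect matchings of $V(I,J,t)\setminus\{c+s,r\}$. One matching of each kind, together with $e$ and $e+s$, forms a $2$-regular bipartite multigraph on $V(I,J,t)$. This multigraph splits into two perfect matchings. They are distinct, because $e$ occurs only once. Since $x$ is the largest system in our order,
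$$\operatorname{in}\bigl(\kappa(e)\kappa(e+s)G_1G_2\bigr)<2x. \tag{4.8}$$

Next expand the right-hand expressions for $G_1$ and $G_2$ as sums over pairs of sheets. Distinct pairs give distinct pairs of degrees at the times $\tau$ and $\tau+s$. By Lemma 4.5, the nonzero summands have distinct leading exponents. Hence
$$\operatorname{in}G_1\ge\operatorname{in}\bigl(F\,u^*_\beta(c)(1-\Pi_{\beta\beta})u_\beta(r+s)\bigr),\qquad\operatorname{in}G_2\ge\operatorname{in}\bigl(F\,u^*_\alpha(c+s)\Pi_{\alpha\alpha}u_\alpha(r)\bigr).$$
Together with (4.8), this gives $\operatorname{in}\bigl(\Pi_{\alpha\alpha}(1-\Pi_{\beta\beta})H\bigr)<0$, where
$$H=\bigl[\kappa(e)u_\beta(r)u^*_\beta(c)\bigr]\,\bigl[\kappa(e+s)u_\alpha(r+s)u^*_\alpha(c+s)\bigr]\,\frac{u_\beta(r+s)}{u_\beta(r)}\,\frac{u_\alpha(r)}{u_\alpha(r+s)}.$$
By Proposition 4.2(c), both brackets have leading exponent $0$. If $\beta=\alpha$, then $\operatorname{in}H=0$. Otherwise, Proposition 4.2(b) and (4.2) give $w(\operatorname{in}H)=s(\lambda(\beta)-\lambda(\alpha))>0$. In both cases (4.7) follows.

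*Step 2.* Taking $\beta=\alpha$ in (4.7) shows that $\Pi_{\alpha\alpha}\equiv0$ or $\Pi_{\alpha\alpha}\equiv1$. Put
$$O=\{\alpha:\Pi_{\alpha\alpha}\equiv1\}.$$
Since $\Pi$ has trace $k$, we have $|O|=k$. The order is generated by the pairs that share an edge, so the other case of (4.7) shows that $O$ is an ideal.

*Step 3.* Let $e=(r,c)$ be an arc edge at a time $\tau$ with $q<\tau\le t-q$. By Jacobi's formula, the sum of the terms of $F$ that contain $e$ is
$$\kappa(e)\frac{\partial F}{\partial\kappa(e)}=\sum_{\alpha,\beta}F\,\Pi_{\alpha\beta}\cdot\kappa(e)u^*_\alpha(c)u_\beta(r).$$
Let $F'$ be the part with $\alpha=\beta$, and let $F''$ be the rest. Then $(F'+F'')/F\equiv x(e)$. By Step 2 and Proposition 4.2(c), $F'/F\equiv x_O(e)$.

If $x(e)\ne x_O(e)$, it follows that $\operatorname{in}F''=x$. Apply Lemma 4.5 to the times $0,\tau,t+1$. The middle degree of $\operatorname{in}F''$ is $y_\beta-y_\alpha\ne0$ for some $\alpha\ne\beta$. But $x\in\Lambda_0+\Lambda_{t+1}$ has middle degree $0$. This contradiction proves $x(e)=x_O(e)$. ∎

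Translation permutes the $k$-element ideals and preserves $\lambda(O)$. For an orbit $\Omega$ of this action, we write $\lambda(\Omega)$ for the common value.

**Theorem 4.8 (CSR expansion).** Let $A\in\mathbb R_{\max}^{n\times n}$ be arbitrary, with $n\ge2$, and let $1\le k\le n$. There are matrices $C_\Omega,R_\Omega$ and cyclic permutation matrices $S_\Omega$ of order $|\Omega|$ such that
$$(A^{\wedge k})^{\otimes t}=\bigoplus_\Omega\lambda(\Omega)^{\otimes t}\otimes C_\Omega\otimes S_\Omega^{\otimes t}\otimes R_\Omega\qquad\text{for all }t\ge4n^2.$$
Here $\Omega$ runs over the translation orbits of $k$-element ideals of sheets of $A$. For these $t$, every finite entry is attained by a system that agrees with $x_O$, for one such ideal $O$, outside its first and last $n^2$ steps.

*Proof.* Suppose that the $(I,J)$ entry is finite. For small $\eta$, an optimal system for $A^\eta$ uses no forbidden arc and is optimal for $A$. Proposition 4.7 and Lemma 3.4 then give the last assertion.

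Put $B=(A^{\wedge k})^{\otimes q}$. Let $N_\tau(O)$ be the set of nodes occupied by $x_O$ at time $\tau$, and let $w_\tau(O)$ be the weight of its arcs at time $\tau$. We have
$$[(A^{\wedge k})^{\otimes t}]_{IJ}=\max_O\Bigl([B]_{I,N_q(O)}+\sum_{\tau=q+1}^{t-q}w_\tau(O)+[B]_{N_{t-q}(O),J}\Bigr), \tag{4.9}$$
where $O$ runs over the $k$-element ideals. Indeed, the last assertion gives the inequality $\le$. By Lemma 3.2, every finite term on the right is the weight of a system, which gives $\ge$.

Let $\phi(O)$ be the translate of $O$ by $-1$. The function $w_1(O)-\lambda(O)$ sums to zero over each orbit of $\phi$. Hence it equals $b(O)-b(\phi O)$ for some real function $b$. Define
$$[C]_{I,O}=[B]_{I,N_q(O)}-q\lambda(O)+b(\phi^qO),\qquad[R]_{O,J}=[B]_{N_{-q}(O),J}-q\lambda(O)-b(\phi^{-q}O).$$
The term of $O$ in (4.9) is then $t\lambda(O)+[C]_{I,O}+[R]_{\phi^tO,J}$. Let $S$ be the permutation matrix of $\phi$, and split $C$, $S$ and $R$ according to the orbits. ∎

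**Corollary 4.9.** Every finite eigenvalue of $A^{\wedge k}$ equals $\lambda(O)$ for some $k$-element ideal $O$. If $\chi_A$ has at least $k$ finite roots, counted with multiplicity, the largest eigenvalue is the sum of the $k$ largest roots.

*Proof.* If $A^{\wedge k}\otimes\boldsymbol v=\mu\otimes\boldsymbol v$ with $\mu$ and $v_I$ finite, then $[(A^{\wedge k})^{\otimes t}\otimes\boldsymbol v]_I=t\mu+v_I$. By Theorem 4.8, $\mu$ is one of the growth rates.

The first $k$ sheets, listed by increasing $j$, form an ideal $O$ with the largest possible $\lambda(O)$. By Lemma 3.2, $\mathcal G(A^{\wedge k})$ has a circuit of mean weight at least $\lambda(O)$. The maximum circuit mean is an eigenvalue [5], so the second assertion follows. ∎

The upper bound in the second assertion is the inequality of [3] mentioned in the introduction. The equality shows that every finite root contributes to a growth rate of some compound matrix.

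**Remark 4.10.** Let $k<n$. Wielandt's primitive digraph on $n-k+1$ nodes has exponent $(n-k)^2+1$ [19]. Add $k-1$ isolated loops, and give all arcs weight $0$. Then some entry of $(A^{\wedge k})^{\otimes t}$ equals $\varepsilon$ at $t=(n-k)^2$ and equals $0$ at all later times. In a Nachtigall expansion, an entry that equals $\varepsilon$ once does so infinitely often. Hence no threshold below $(n-k)^2+1$ is possible.

### 4.4 Example

For $\omega\ge0$, consider
$$A=\begin{pmatrix}\varepsilon&4&\varepsilon&\varepsilon\\4&\varepsilon&3&\varepsilon\\3&\varepsilon&\varepsilon&-\omega\\\varepsilon&\varepsilon&-\omega&3\end{pmatrix}.$$
The roots of $\chi_A$ are $4,4,3,2$, and the multi-circuits are
$$\mathfrak C_1=\{(1,2,1)\},\qquad\mathfrak C_2=\{(1,2,1),(4,4)\},\qquad\mathfrak C_3=\{(1,2,3,1),(4,4)\}.$$
The root $4$ has two sheets $\alpha_1,\alpha_2$. The roots $3$ and $2$ have one sheet each, $\beta$ and $\xi$. The cycle $\mathcal Z_3$ replaces the arc $(2,1)$ and the vacancy at node $3$ by the arcs $(2,3)$ and $(3,1)$. Thus the only relations are $\alpha_1\prec\xi$ and $\alpha_2\prec\xi$.

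| $k$ | Ideals | Growth rates |
|---|---|---|
| 1 | $\{\alpha_1\},\ \{\alpha_2\},\ \{\beta\}$ | $4,\ 3$ |
| 2 | $\{\alpha_1,\alpha_2\},\ \{\alpha_1,\beta\},\ \{\alpha_2,\beta\}$ | $8,\ 7$ |
| 3 | $\{\alpha_1,\alpha_2,\beta\},\ \{\alpha_1,\alpha_2,\xi\}$ | $11,\ 10$ |
| 4 | $\{\alpha_1,\alpha_2,\beta,\xi\}$ | $13$ |

The root $2$ is absent for $k=1$ and $k=2$, and it first appears for $k=3$. For $I=\{1,2,3\}$ and $t\ge2$, a direct computation gives
$$[(A^{\wedge3})^{\otimes t}]_{II}=\max(10t,\ 11t-6-2\omega).$$
In the first term, the three particles rotate on the circuit $(1,2,3,1)$. In the second, one of them moves to the loop at node $4$ and returns at the end. The rate $10=4+4+2$ prevails until $t=6+2\omega$, which can be arbitrarily late.

## 5 Concluding remarks

We showed that the roots left out of the CSR expansion of a matrix enter the growth rates of its compound matrices. One partially ordered set with at most $n$ elements describes the periodic terms for all $k$, and the thresholds remain quadratic in $n$.

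We have not determined the exact threshold for each $k$, and we do not know whether the expansion by ideals already holds from $t=n^2$. For a given matrix, some ideals may also be redundant. Deciding which of them are needed is left for future work.
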